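# On Private Multi-Agent Reinforcement Learning without the Curse of Multiagents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing differentially private algorithms for Markov games keep noisy statistics for every joint action, so their sample complexity grows with the product of the agents' action counts. We show that this product can be replaced by the sum $A_\Sigma$. Under $\varepsilon$-local privacy, we learn an $\alpha$-approximate coarse correlated equilibrium of a general-sum game with $S$ states and horizon $H$ in $\widetilde O(\mathrm{poly}(H)\,S^2A_\Sigma/(\alpha^2\varepsilon^2))$ episodes. We prove a lower bound that matches this up to horizon and logarithmic factors. With a trusted curator, the same algorithm needs $\widetilde O(\mathrm{poly}(H)\,SA_\Sigma/(\alpha^2\varepsilon))$ episodes. A second algorithm attains the optimal rate $\alpha^{-2}+(\alpha\varepsilon)^{-1}$, up to logarithms and a factor polynomial in $H$, $S$ and $A_\Sigma$. All guarantees are for pure differential privacy.

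## 1 Introduction

In many applications of multi-agent reinforcement learning (MARL), an episode records an interaction with people, such as patients, drivers or customers. A policy trained on these records can reveal them. Differential privacy limits this leakage, either by perturbing what a trusted curator publishes or by having users perturb their own data.

A second difficulty is that the joint action space grows exponentially with the number of agents, which is known as the *curse of multiagents*. Without privacy, V-learning avoids the curse by running a no-regret learner for each agent at each state (Bai et al., 2020; Jin et al., 2021; Song et al., 2022; Mao et al., 2022). The best private guarantees that we know of are those of Qiao and Wang (2024). They cover two-player zero-sum games and estimate the transition law of every joint action. It has remained open whether equilibria can be learned privately without paying for the joint action space, and at what cost.

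Placing a private bandit algorithm inside V-learning does not answer this question. The policy that V-learning outputs is specified by the episodes in which each state was visited, and those visits are the data to be protected. Noisy visit counts are no direct substitute. They can be negative, and truncating them biases the weights on which the equilibrium guarantee depends.

**Contributions.** Let $A_\Sigma=\sum_iA_i$, where $A_i$ is the number of actions of agent $i$.

1. Under local privacy (Section 3.1), we learn an approximate coarse correlated equilibrium (CCE) with a number of episodes linear in $A_\Sigma$ and quadratic in $S$.
2. We show that this dependence on $S$, $A_\Sigma$, $\alpha$ and $\varepsilon$ is optimal (Section 3.2). Local privacy therefore changes the factor $S\max_iA_i$ of V-learning into $S^2\sum_iA_i$.
3. Under central privacy (Section 4), we give one bound linear in $SA_\Sigma$ and another with optimal dependence on $(\alpha,\varepsilon)$.

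The table lists numbers of episodes, omitting logarithms. The first row is obtained from the regret bounds of that paper.

| | Local privacy | Central or joint privacy |
|---|---|---|
| Qiao and Wang (2024), two-player zero-sum | $\dfrac{H^6S^4(A_1A_2)^2}{\alpha^2\varepsilon^2}$ | $\dfrac{H^3SA_1A_2}{\alpha^2}+\dfrac{H^3S^2A_1A_2}{\alpha\varepsilon}$ |
| Theorems 1 and 3 | $\dfrac{H^7S^2(A_\Sigma+H^3)}{\alpha^2\varepsilon^2}$ | $\dfrac{H^7S(A_\Sigma+H^3)}{\alpha^2\varepsilon}$ |
| Theorem 4 | | $\dfrac{H^6S^4A_\Sigma^2}{\alpha^2}+\dfrac{H^4S^3A_\Sigma^2}{\alpha\varepsilon}$ |
| Lower bound (Theorem 2) | $\dfrac{H^4S^2A_\Sigma}{\alpha^2\varepsilon^2}$ | |

Our upper bounds have higher powers of $H$ than those of Qiao and Wang. They concern the output policy and do not bound regret during learning.

**Related Work.** Joint and local privacy for single-agent RL were formulated by Vietri et al. (2020) and Garcelon et al. (2021). The locally private regret bound of Qiao and Wang (2023) gives a sample complexity proportional to $S^4A^2$. With one agent, our results show that the correct factor is $S^2A$. Kearns et al. (2014) compute equilibria privately in large one-shot games, where the protected data are the players' utilities and there is no exploration problem.

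We use the certified policies of Bai et al. (2020). Stages growing at rate $1+\Theta(1/H)$, and the recursion that goes with them, are due to Zhang et al. (2020) for MDPs and Mao et al. (2022) for V-learning. Our separation of the policy that reaches a state from the policy evaluated there is related to policy replay (Wang et al., 2023; Cui et al., 2023). The lower bound combines an MDP construction in the style of Domingues et al. (2021) with the orthogonality method of Acharya et al. (2023). Theorem 4 adapts the cutting-plane method of Papadimitriou and Roughgarden (2008) and the policy covers of Daskalakis et al. (2023).

## 2 Preliminaries

A Markov game has $N$ agents, $S$ states and horizon $H$. Agent $i$ has $A_i\ge2$ actions. The first state is drawn from a distribution $\rho$. At step $h$, the agents see $s_h$ and act simultaneously. A reward vector in $[0,1]^N$ and the next state are then drawn from a law that depends on $h$, $s_h$ and the joint action. These laws and $\rho$ are unknown. We call $z=(h,s)$ a *node*, and a product $x=(x_1,\dots,x_N)$ of action distributions a *profile*.

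**Correlated policies and equilibria.** In a correlated policy $\pi$, the agents act on the history and a shared random seed. Let $V_i^\pi$ be the expected return of agent $i$. Let $V_i^{\dagger,\pi}$ be its largest expected return when it switches to a history-dependent policy that does not see the seed. We write $V_i^\pi(z)$ and $V_i^{\dagger,\pi}(z)$ when play starts at $z$.

**Definition 1** (CCE). A correlated policy $\pi$ is an $\alpha$-CCE if $V_i^{\dagger,\pi}-V_i^\pi\le\alpha$ for every $i$.

In a two-player zero-sum game, adding the two inequalities shows that the marginals of an $\alpha$-CCE form a $2\alpha$-approximate Nash equilibrium. Our upper bounds thus cover that problem too.

**Privacy.** Each episode involves a new user. A user is a table containing an initial state and, for each node and joint action, a reward vector and a next state. Accuracy is analyzed for tables drawn independently from the game. Privacy must hold for all tables.

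**Definition 2** (Local privacy). Before each episode, the learner uses the earlier reports to choose a policy and a kernel $Q$. The user runs the policy, obtains a trajectory $\omega$, and reveals only a report drawn from $Q(\cdot\mid\omega)$. The learner is $\varepsilon$-locally private if every such kernel satisfies $Q(\cdot\mid\omega)\le e^\varepsilon Q(\cdot\mid\omega')$ for all $\omega,\omega'$.

**Definition 3** (Central privacy). The learner sees the trajectories. It is $\varepsilon$-centrally private if replacing one user changes by at most a factor $e^\varepsilon$ the probability of any event concerning the deployed policies and the output.

Central privacy implies the joint privacy of Vietri et al. (2020), since each user's actions are computed from a published policy and that user's own table.

Throughout, $\varepsilon\in(0,1]$, $\alpha\in(0,H]$, and $p\in(0,1)$ is the failure probability. We set $\iota=C_0\ln(2H^2SA_\Sigma/(\alpha\varepsilon p))$ for a large universal constant $C_0$. In the algorithms and their analyses we divide all rewards by $H$. The target accuracy is then $\alpha_0=\alpha/H$, and returns from step $h$ are at most $c_h=(H-h+1)/H$.

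## 3 Learning CCE under Local Privacy

### 3.1 A Stage-Based Algorithm

**Records.** Each node $z=(h,s)$ holds a *record*. It consists of a correlated policy $\pi_z$ starting at $z$, values $\overline V_i(z)\in[0,c_h]$, and a certificate $U(z)\in[0,1]$. The record is *valid* if

$$V_i^{\dagger,\pi_z}(z)\le\overline V_i(z)\le V_i^{\pi_z}(z)+U(z)\qquad\text{for all }i.\tag{1}$$

At step $H+1$, all values and certificates are zero. A *snapshot* taken by $z$ is a frozen copy of all the records at step $h+1$.

**Rounds and probes.** Set $\gamma=1/(4H)$ and $n=\gamma^{-3}$. Learning lasts $R$ rounds. During a round, each node has a fixed *lead profile*, *test profile* and snapshot, all public.

A *probe at step $h$* is an episode that follows the lead profiles before step $h$. At step $h$ it uses the test profile and snapshot of the node that it has reached, and produces an outcome $o\in[0,1]$:

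- In probe $(i,a)$, agent $i$ plays $a$, the others follow the test profile, and $o=r_{h,i}+\overline V_i(h+1,s_{h+1})$.
- In the *gap* probe, all agents follow the test profile, and $o=U(h+1,s_{h+1})$.
- In a *clock* probe, $o=1$.

The remaining actions are arbitrary. We call the first two kinds *value probes*. For each $h$, a round contains each value probe once and $n$ clock probes. The total number of episodes is $K=RH(A_\Sigma+1+n)$.

The user forms the vector $v\in[0,1]^S$ that equals $o$ in coordinate $s_h$ and zero elsewhere. For each $s$ independently, the user reports $\pm\sigma$ with probabilities $(1\pm v_s/\sigma)/2$, where $\sigma=4/\varepsilon$. This is a standard randomized response (Duchi et al., 2018).

For $z=(h,s)$ and round $t$, let $\hat g_z^t(q)$ be coordinate $s$ of the report for value probe $q$ at step $h$. Let $\hat d_z^t$ be the average of coordinate $s$ over the clock reports at step $h$.

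**Stages and blocks.** Each node divides the rounds into its own stages, and stage $j$ into blocks $0,\dots,T_j$. Here $T_1=1/\gamma$ and $T_{j+1}=\lfloor(1+\gamma)T_j\rfloor$. A *clock* with nonincreasing thresholds $\theta_j$ decides when a block ends. It then returns a weight $w$ and a score $Y(q)$ for each value probe.

For local privacy, set

$$\ell_j=\frac{R}{\gamma T_j},\qquad\theta_j=\max\Big\{\frac\sigma\gamma,\ 2\sigma\sqrt{R\iota/T_j}\Big\}.$$

If round $t$ is the $m$-th round of a block in stage $j$, give it the discount $\lambda_t=\min\{1,\ell_j/m\}$. The clock accumulates over the block

$$w=\sum_t\lambda_t\hat d_z^t,\qquad Y(q)=\sum_t\lambda_t\hat g_z^t(q),\tag{2}$$

and closes the block as soon as $w\ge\theta_j$.

---

**Algorithm 1: Private stage-based learning (node $z=(h,s)$)**

Initialize $\pi_z$ to uniform play, $\overline V_i(z)=c_h$ and $U(z)=1$. For stages $j=1,2,\dots$:

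1. Set $\beta_j=3\theta_j\sqrt{T_j\iota}$ and $\eta=\iota/\beta_j$. Let $x^0$ be the uniform profile.
2. For blocks $k=0,\dots,T_j$:
   - Set $x_i^{k+1}(a)\propto\exp\big(\eta\sum_{l=1}^{k-1}Y_l(i,a)\big)$ for each $i$.
   - Take a snapshot. Use $x^{k+1}$ as the lead profile and $x^k$ as the test profile.
   - Wait until the clock closes the block and returns $(w_k,Y_k)$.
3. With sums over $k=1,\dots,T_j$, set $W=\sum_kw_k$ and
$$\overline V_i'=\mathrm{clip}_{[0,c_h]}\frac{\max_a\sum_kY_k(i,a)+\beta_j}{W},\qquad U'=\mathrm{clip}_{[0,1]}\frac{\sum_kY_k(\mathrm{gap})+6\beta_j}{W}.$$
4. Let $\pi'$ be the following policy. Draw $k$ with probability $w_k/W$ using fresh shared randomness, and play $x^k$. Then follow the policy of the next node in the snapshot of block $k$.
5. If $U'<U(z)$, replace the record by $(\pi',\overline V',U')$.

---

All nodes run concurrently. Between rounds, records are updated before new snapshots are taken. After $R$ rounds, the output policy observes $s_1$ and follows the record of $(1,s_1)$.

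Two features of the algorithm deal with the hidden visits. First, the weights are positive by the stopping rule, so they are never truncated and their errors form a martingale. The discounts keep the noise in a block bounded however long the block lasts.

Second, the continuation policy is frozen within a block, because the learner does not know when the visits occurred. A frozen snapshot could miss states that the block discovers. For this reason, each profile leads for one block before it is tested, and its successors receive those visits before its snapshot is taken.

**Theorem 1** (Sample complexity under local privacy). *Algorithm 1 with the clock (2) is $\varepsilon$-locally private. With*

$$K=O\!\left(\frac{H^7S^2(A_\Sigma+H^3)\,\iota^4}{\alpha^2\varepsilon^2}\right)$$

*episodes, its output is an $\alpha$-CCE with probability at least $1-p$.*

The proof is in Appendix B. The running time is polynomial in $K$. Snapshots can be stored as pointers to earlier records, so the output also has polynomial size.

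### 3.2 A Sample Complexity Lower Bound

The next theorem applies to every locally private learner, however it adapts its policies and kernels. Its proof is in Appendix C.

**Theorem 2** (Lower bound under local privacy). *Let $H\ge2$, $S\ge4N$ and $\alpha\le H/(384N)$. Suppose that an $\varepsilon$-locally private learner uses $K$ episodes and returns an $\alpha$-CCE with probability at least $15/16$ in every game of these dimensions. Then*

$$K=\Omega\!\left(\frac{H^4S^2A_\Sigma}{\alpha^2\varepsilon^2}\right).$$

*For $N=2$, this holds even if the game is known to be zero-sum.*

## 4 Learning CCE under Central Privacy

### 4.1 Linear Dependence on States and Actions

With a trusted curator, only the clock changes. The curator computes $\hat g_z^t$ and $\hat d_z^t$ from the unperturbed vectors $v$. It uses the constant threshold $\theta_j=\theta=128\iota/(\gamma\varepsilon)$.

Let $D$ be the running sum of $\hat d_z^t$ in the current block. The block closes in the first round $t$ with $D+\xi_t\ge\theta+\xi_0$, where $\xi_0$ is drawn once per block. This is the AboveThreshold mechanism (Dwork and Roth, 2014). The clock then returns

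$$w=D+\xi',\qquad Y(q)=\sum_t\hat g_z^t(q)+\zeta(q).\tag{3}$$

All noise variables are independent and Laplace. The variables $\xi_0,\xi_t,\xi'$ have scale $8/(n\varepsilon)$, and each $\zeta(q)$ has scale $8/\varepsilon$. If a stage has a nonpositive weight, steps 3–5 are skipped.

**Theorem 3** (Sample complexity under central privacy). *Algorithm 1 with the clock (3) is $\varepsilon$-centrally private. With*

$$K=O\!\left(\frac{H^7S(A_\Sigma+H^3)\,\iota^3}{\alpha^2\varepsilon}\right)$$

*episodes, its output is an $\alpha$-CCE with probability at least $1-p$.*

### 4.2 Optimal Dependence on Accuracy and Privacy

In Theorem 3, privacy multiplies the $\alpha^{-2}$ term because each no-regret update needs its own noisy release. A cutting-plane method makes a number of releases that is only polylogarithmic in $1/\alpha$. This makes the cost of privacy additive, in exchange for higher powers of $S$ and $A_\Sigma$.

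**Theorem 4** (Additive cost of privacy). *There is an $\varepsilon$-centrally private algorithm that returns a Markov $\alpha$-CCE with probability at least $1-p$ after*

$$K=O\!\left(\Big(\frac{H^6S^4A_\Sigma^2}{\alpha^2}+\frac{H^4S^3A_\Sigma^2}{\alpha\varepsilon}\Big)\iota^3\right)$$

*episodes. For $\alpha,p\le1/16$, every $\varepsilon$-centrally private learner needs $\Omega(\alpha^{-2}+(\alpha\varepsilon)^{-1})$ episodes, already when $N=S=H=1$.*

Both theorems are proved in Appendix D.

## 5 Concluding Remarks

We have shown that privacy does not bring back the curse of multiagents. In the range of Theorem 2, the locally private sample complexity is $S^2A_\Sigma/(\alpha^2\varepsilon^2)$ up to horizon and logarithmic factors. The exact power of $H$ remains open. So does the question of whether one centrally private algorithm can combine the linear dependence of Theorem 3 with the additive rate of Theorem 4.

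## A Technical Lemmas

**Lemma 1** (Hedge with delay). *Let $Y_1,\dots,Y_T\in\mathbb R^A$ and $x^k\propto\exp(\eta\sum_{l\le k-2}Y_l)$. Then*

$$\max_a\sum_kY_k(a)-\sum_k\langle x^k,Y_k\rangle\le\frac{\ln A}{\eta}+\frac{3\eta}{2}\sum_k\|Y_k\|_\infty^2.$$

*Proof.* Let $\tilde x^k\propto\exp(\eta\sum_{l\le k-1}Y_l)$. Hoeffding's lemma gives

$$\ln\langle\tilde x^k,e^{\eta Y_k}\rangle\le\eta\langle\tilde x^k,Y_k\rangle+\eta^2\|Y_k\|_\infty^2/2.$$

The left sides telescope to at least $\eta\max_a\sum_kY_k(a)-\ln A$.

The derivative of softmax in a direction $v$ has $\ell_1$ norm $\sum_ax(a)|v(a)-\langle x,v\rangle|\le\|v\|_\infty$. Hence $\|\tilde x^k-x^k\|_1\le\eta\|Y_{k-1}\|_\infty$, with $Y_0=0$. Replacing $\tilde x^k$ by $x^k$ therefore costs at most $\eta\sum_k\|Y_{k-1}\|_\infty\|Y_k\|_\infty\le\eta\sum_k\|Y_k\|_\infty^2$. ∎

**Lemma 2.** *Let $X_1,\dots,X_m\in[0,1]$ be adapted, with conditional means $\mu_l$, and fix $u\in(0,1]$. With probability at least $1-2e^{-\iota}$,*

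$$\Big|\sum_l(X_l-\mu_l)\Big|\le u\sum_l\mu_l+\iota/u.$$

*Proof.* By convexity, the conditional expectation of $e^{\pm u(X_l-\mu_l)}$ is at most $\exp(\mu_l(e^{\pm u}-1\mp u))\le e^{u^2\mu_l}$. Apply Markov's inequality to the two resulting supermartingales. ∎

**Lemma 3** (Grünbaum, 1960). *A half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.*

Our union bounds range over nodes, agents, probes, stage indices and intervals of rounds. They involve $\mathrm{poly}(K,S)$ events, each failing with probability at most $2e^{-\iota}$. For large $C_0$, the total failure probability is at most $p$.

## B Proofs for Section 3.1

We first analyze Algorithm 1 for any clock that satisfies three conditions. We then verify these conditions for the clock (2).

Let $d_z^t$ be the probability of reaching $z$ under the lead profiles of round $t$. The *mass* of a set of rounds at $z$ is the sum of $d_z^t$ over that set. Let $f_k(q)\in[0,1]$ be the expected outcome of value probe $q$ during block $k$, given that it reaches $z$. This number is determined when the block starts. For a round $t$ in block $k$, conditionally on the past,

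$$\mathbb E\,\hat d_z^t=d_z^t,\qquad\mathbb E\,\hat g_z^t(q)=d_z^tf_k(q).\tag{4}$$

Write $E_j=T_j\theta_j$, so that $E_{j+1}\le(1+\gamma)E_j$. Call a run *accurate* if the following hold at every node and in every stage $j$.

- **(C1)** Each completed block has mass at least $(1-\gamma)\theta_j$ and weight in $[(1-\gamma)\theta_j,(1+\gamma)\theta_j]$.
- **(C2)** The stage, completed or not, has mass at most $(1+2\gamma)^2E_j$.
- **(C3)** If the stage is completed, put $Z_k=Y_k-w_kf_k$. For every value probe $q$ and agent $i$, with sums over $k=1,\dots,T_j$,
$$\Big|\sum_kZ_k(q)\Big|\le\beta_j,\qquad\Big|\sum_k\langle x_i^k,Z_k(i,\cdot)\rangle\Big|\le\beta_j,\qquad\iota\sum_k\|Y_k\|_\infty^2\le\beta_j^2.$$

**Lemma 4.** *In an accurate run, every record is valid. Moreover, the candidate computed at the end of stage $j$ satisfies*

$$WU'\le\sum_kw_kf_k(\mathrm{gap})+7\beta_j.\tag{5}$$

*Proof.* The initial records are valid. Consider a candidate at $z$, and assume by backward induction on $h$ that its snapshots contain valid records.

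A deviating agent chooses its first action independently of $k$. Even if it then learns $k$, its continuation value is at most the value in snapshot $k$. By (C3),

$$W\,V_i^{\dagger,\pi'}(z)\le\max_a\sum_kw_kf_k(i,a)\le\max_a\sum_kY_k(i,a)+\beta_j.$$

Since $V_i^{\dagger,\pi'}(z)\in[0,c_h]$, the first inequality in (1) follows. This also shows that clipping does not increase $\overline V_i'$.

By Lemma 1, (C3) and $\iota\ge\ln A_i$, the regret of agent $i$ on its scores is at most $3\beta_j$. Using (C3) again,

$$W\overline V_i'\le\sum_k\langle x_i^k,Y_k(i,\cdot)\rangle+4\beta_j\le\sum_kw_k\langle x_i^k,f_k(i,\cdot)\rangle+5\beta_j.$$

Validity of the snapshots gives

$$W\,V_i^{\pi'}(z)\ge\sum_kw_k\big(\langle x_i^k,f_k(i,\cdot)\rangle-f_k(\mathrm{gap})\big).$$

Subtracting,

$$W\big(\overline V_i'-V_i^{\pi'}(z)\big)\le\sum_kw_kf_k(\mathrm{gap})+5\beta_j\le\sum_kY_k(\mathrm{gap})+6\beta_j.$$

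As $\overline V_i'-V_i^{\pi'}(z)\le1$, the second inequality in (1) follows. By (C3), the last expression is nonnegative and is at most the right side of (5). This proves (5). ∎

**Proposition 1.** *Let $J_z$ be the number of stages completed at $z$. In an accurate run, the CCE gap of the output, in normalized rewards, is at most*

$$\frac{e^3}{R}\sum_z\Big(3E_1+36\sum_{j\le J_z}\beta_j\Big).\tag{6}$$

*Furthermore, $J_z=O(H\iota)$ and $\sum_z\sum_{j\le J_z}\sqrt{E_j}=O(H\sqrt{SHR\iota})$.*

*Proof.* Let $U^t$ denote the certificates in force during round $t$. They are nonincreasing in $t$. Let $\Phi_z^t$ be the expectation of $U^t$ at the next node when the lead profile is played at $z$. Define

$$X_h=\sum_{t=1}^R\sum_sd_{(h,s)}^tU^t(h,s).$$

Then $X_{H+1}=0$ and $\sum_t\sum_sd_{(h,s)}^t\Phi_{(h,s)}^t=X_{h+1}$.

Fix a node $z$ and a completed stage $j$. During block $k-1$ the lead profile is $x^k$, and the snapshot of block $k$ is taken afterwards. Hence $f_k(\mathrm{gap})\le\Phi_z^t$ for every round $t$ of block $k-1$. By (C1) and $1/(1-\gamma)\le1+2\gamma$,

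$$w_kf_k(\mathrm{gap})\le(1+2\gamma)^2\sum_{t\in\text{block }k-1}d_z^t\Phi_z^t.\tag{7}$$

By (C2) and $W\ge(1-\gamma)E_j$, stage $j+1$ has mass at most $(1+2\gamma)^4W$. Throughout that stage, $U^t(z)\le U'$. Combining this with (5) and (7),

$$\sum_{t\in\text{stage }j+1}d_z^tU^t(z)\le(1+2\gamma)^6\sum_{t\in\text{stage }j}d_z^t\Phi_z^t+36\beta_j.$$

The first stage contributes at most $3E_1$. Summing over stages and states gives

$$X_h\le(1+2\gamma)^6X_{h+1}+\sum_s\Big(3E_1+36\sum_{j\le J_{(h,s)}}\beta_j\Big).$$

By Lemma 4 and monotonicity, the gap of the output is at most $\sum_s\rho(s)U^{R+1}(1,s)\le X_1/R$. Since $(1+2\gamma)^{6H}\le e^3$, we obtain (6).

A completed stage has $T_j\le R$, and $T_{j+1}\ge(1+\gamma/2)T_j$ because $\gamma T_j\ge1$. Thus $J_z=O(H\ln R)=O(H\iota)$. The total mass at each step is $R$, so (C1) gives $\sum_s\sum_{j\le J_{(h,s)}}E_j\le2R$. The last claim follows from Cauchy–Schwarz. ∎

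**Lemma 5.** *With the clock (2), the run is accurate with probability at least $1-p$.*

*Proof.* Fix a node and a stage, and drop their indices. Within any block,

$$\sum_t\lambda_t^2\le\int_0^\infty\min\{1,\ell^2/y^2\}\,dy=2\ell.$$

The variable $\hat d^t-d^t$ is conditionally sub-Gaussian with variance proxy $\sigma^2/n=\sigma^2\gamma^3$. A union bound over starting and ending rounds therefore gives, on every initial segment of every block,

$$\Big|\sum_t\lambda_t(\hat d^t-d^t)\Big|\le\sqrt{4\ell\sigma^2\gamma^3\iota}=2\sigma\gamma\sqrt{R\iota/T}\le\gamma\theta.\tag{8}$$

*Condition (C1).* A round increases $w$ by at most $\sigma\le\gamma\theta$. So $w\le(1+\gamma)\theta$ at all times, and $w\ge\theta$ when the block closes. By (8), the mass of a completed block is at least $\sum_t\lambda_td^t\ge(1-\gamma)\theta$.

*Condition (C2).* By (8), $\sum_t\lambda_td^t\le(1+2\gamma)\theta$ in every block. If the block has $L$ rounds, then $1/\lambda_t\le1+L/\ell$ throughout it. Its mass is thus at most $(1+2\gamma)\theta(1+L/\ell)$. The stage has at most $T+1$ blocks and $R$ rounds. Since $1\le\gamma T$ and $R/\ell=\gamma T$, its mass is at most

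$$(1+2\gamma)\,\theta\,(T+1+R/\ell)\le(1+2\gamma)^2T\theta.$$

*Condition (C3).* By (2), $Z_k(q)$ is the sum over block $k$ of $\lambda_t(\hat g^t(q)-\hat d^tf_k(q))$. The block index, discount and test profile are predictable. By (4), these terms are martingale differences bounded by $2\sigma$, and so are their averages under $x_i^k$. By the Azuma–Hoeffding inequality and a union bound, their sum over every interval of $L$ rounds is at most $2\sigma\sqrt{2L\iota}$ in absolute value.

Blocks $1,\dots,T$ form an interval. The first two sums in (C3) are therefore at most $2\sigma\sqrt{2R\iota}\le\theta\sqrt{2T}\le\beta$. Applying the interval bound to each block separately gives

$$\sum_k\|Y_k\|_\infty^2\le2T(1+\gamma)^2\theta^2+16\sigma^2R\iota\le8T\theta^2\le\beta^2/\iota.\qquad∎$$

**Proof of Theorem 1.** The vectors $v$ produced by two trajectories differ in at most two coordinates. Each such coordinate changes the probability of a report by a factor of at most $(1-1/\sigma)^{-1}\le e^{\varepsilon/2}$. This proves privacy.

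The definition of $\theta_j$ gives

$$E_1=O\big(\sigma H^2+\sigma\sqrt{HR\iota}\big),\qquad\beta_j\le6\sigma\iota\sqrt R+3\sqrt{\sigma\iota E_j/\gamma}.$$

By Lemma 5 and Proposition 1, with probability at least $1-p$ the normalized gap is

$$O\Big(\frac{\sigma SH^3}{R}+\frac{\sigma SH^2\iota^2}{\sqrt R}\Big).$$

This is at most $\alpha_0$ for $R=\lceil C\sigma^2S^2H^4\iota^4/\alpha_0^2\rceil$ with a large constant $C$. Substituting into $K=RH(A_\Sigma+1+64H^3)$ completes the proof. ∎

## C Proofs for Section 3.2

**The games.** Let $M$ be the smallest power of two that exceeds $N$, so $M\le2N$. Let $\chi_1,\dots,\chi_N:[M]\to\{\pm1\}$ be distinct nonconstant rows of the Sylvester–Hadamard matrix. Under the uniform distribution, they have mean zero and are orthonormal.

There are $M$ absorbing states and $S'=S-M\ge S/2$ other states, called *contexts*. The first state is a uniform context. Let $H'=\lfloor H/2\rfloor\ge H/3$ and $\delta=384\alpha/H\le1/N$.

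For each triple $c=(h,s,i)$ with $h\le H'$ and $s$ a context, there is a hidden parameter $b_c\in\{0,1,\dots,A_i\}$. Under our prior these parameters are independent. Each is $0$ with probability $1/2$, and is otherwise uniform on the actions $1,\dots,A_i$.

From context $s$ at step $h\le H'$, the game moves to a uniform context with probability $1-1/H$. Otherwise it *exits*, and enters the absorbing state $y$ with conditional probability

$$\frac1M\Big(1+\delta\sum_i\mathbf 1\{a_i=b_{(h,s,i)}\}\chi_i(y)\Big).$$

Rewards are zero through step $H'$. At later steps the state does not change. Agent $i$ then receives $1/2$ per step in a context and $(1+\chi_i(y))/2$ per step in $y$.

**An equilibrium identifies the hidden actions.** For a policy $\pi$ and $c=(h,s,i)$, let $\phi_c$ be the law of agent $i$'s action at step $h$ given $s_h=s$. The law of play before an exit does not depend on $b$, so $\phi_c$ is determined by $\pi$. Put

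$$L_i=\frac1{H'S'}\sum_{c=(h,s,i)}\mathbf 1\{b_c\ne0\}\big(1-\phi_c(b_c)\big)\in[0,1].$$

By orthonormality, playing $b_c$ at $(h,s)$ raises agent $i$'s expected return by $(\delta/H)(H-H')/2\ge\delta/4$. The actions of the other agents do not affect that return. Each such node is reached with probability at least $1/(2S')$.

Always playing the hidden action, when there is one, therefore gains at least $\delta HL_i/24=16\alpha L_i$. An $\alpha$-CCE thus has $L_i\le1/16$. Allowing for failure, the learner's output satisfies $\mathbb EL_i\le1/8$ for every $i$.

Fix $c$ and the other parameters $b_{-c}$. Let $\mathbb P_a$ be the law of the reports and the learner's randomness when $b_c=a$. Define

$$I_c=\mathbb E_{b_{-c}}\sum_{a=1}^{A_i}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a).$$

Pinsker's inequality gives $\mathbb E_a\phi_c(a)\le\mathbb E_0\phi_c(a)+\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_a)/2}$. We average over $a$, $b_{-c}$ and $(h,s)$, and apply Jensen's inequality. With $\bar I_i$ the average of $I_{(h,s,i)}$ over $(h,s)$, this yields

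$$\frac18\ge\mathbb EL_i\ge\frac12\Big(1-\frac1{A_i}-\sqrt{\bar I_i/(2A_i)}\Big).$$

Since $A_i\ge2$, we get $\bar I_i\ge A_i/8$. Hence

$$\sum_cI_c\ge H'S'A_\Sigma/8.\tag{9}$$

**One report carries little information.** Fix the policy and the kernel $Q$ of episode $k$. Let $P$ be the law of the trajectory when all parameters are zero. For $c=(h,s,i)$ and an action $a$, define

$$\psi_{c,a}(\omega)=\mathbf 1\{\omega\text{ exits from }(h,s)\text{ with }a_i=a\}\,\chi_i(y),$$

where $y$ is the absorbing state entered. Set $\psi_{c,0}=0$. A trajectory exits at most once, so its law under $b$ has density exactly $1+\delta\sum_c\psi_{c,b_c}$ with respect to $P$.

The functions $\psi_{c,a}$ are orthogonal in $L^2(P)$. Two of them have disjoint supports unless they concern the same node and different agents. In that case orthogonality follows from that of the $\chi_i$, because under $P$ the state $y$ is uniform and independent of earlier play. Each $\psi_{c,a}$ has squared norm at most $1/(HS')$.

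Fix a trajectory $\omega_0$ and let $Q_0=Q(\cdot\mid\omega_0)$. For a report $u$, put

$$F_u(\omega)=\frac{dQ(\cdot\mid\omega)}{dQ_0}(u)-1.$$

Privacy gives $|F_u|\le(e-1)\varepsilon$. It also shows that, in every game, the report has density at least $e^{-\varepsilon}$ with respect to $Q_0$.

Changing $b_c$ from $0$ to $a$ changes this density at $u$ by $\delta\langle F_u,\psi_{c,a}\rangle_P$. Since $\mathrm{KL}\le\chi^2$, the divergence between the two report laws is at most

$$G_k(c,a):=e^\varepsilon\delta^2\int\langle F_u,\psi_{c,a}\rangle_P^2\,Q_0(du).$$

This quantity depends on the policy and kernel of episode $k$, but not otherwise on $b$. By Bessel's inequality,

$$\sum_{c,a}G_k(c,a)\le\frac{e(e-1)^2\varepsilon^2\delta^2}{HS'}\le\frac{9\varepsilon^2\delta^2}{HS'}.\tag{10}$$

**Proof of Theorem 2.** By the chain rule for divergence and $\Pr(b_c=0)=1/2$,

$$I_c\le\mathbb E\Big[\sum_{k,a}G_k(c,a)\,\Big|\,b_c=0\Big]\le2\,\mathbb E\sum_{k,a}G_k(c,a).$$

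The last expectation is taken under the same law for every $c$. Summing over $c$ and using (9) and (10),

$$\frac{H'S'A_\Sigma}{8}\le\frac{18K\varepsilon^2\delta^2}{HS'}.$$

Substituting $\delta=384\alpha/H$ gives the claimed bound.

For zero-sum games, apply the one-agent construction to the player with more actions. Give the other player the complementary reward and no influence on the game. The argument is unchanged, with $\max\{A_1,A_2\}\ge A_\Sigma/2$ in place of $A_\Sigma$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 3

**Privacy.** The deployed policies and the output are functions of the transcript of closing times, weights and scores. Fix this transcript and the coins used to draw actions. Each user's vector $v$ is then determined by that user's table. The density of the transcript is a product of factors, one for each block of each node.

Replacing one user changes at most two coordinates of one vector, and hence at most two factors. If the user ran a value probe, one score in each affected block moves by at most $1$. The corresponding factor changes by at most $e^{\varepsilon/8}$.

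If the user ran a clock probe, each running sum in an affected block moves by at most $1/n$. Raising $\xi_0$ by $1/n$ preserves every decision not to close. Raising the noise of the closing round by $2/n$ then preserves the closing. Shifting $\xi'$ by at most $1/n$ preserves $w$. These shifts change the density by at most $e^{\varepsilon/8+\varepsilon/4+\varepsilon/8}=e^{\varepsilon/2}$. In both cases, the total change is at most $e^\varepsilon$.

**Conditions (C1) and (C2).** By a union bound, every Laplace variable has magnitude at most $8\iota/\varepsilon=\gamma\theta/16$. A round increases $D$ by at most $1\le\gamma\theta/8$. Therefore $D\le(1+\gamma/4)\theta$ at all times, and $D\ge(1-\gamma/8)\theta$ when a block closes. This gives the bounds on $w$ in (C1).

Apply Lemma 2 to the individual clock probes with $u=\gamma/8$. If $m$ is the mass of the current block so far, then

$$|D-m|\le\frac{\gamma m}{8}+\frac{8\iota}{\gamma n}\le\frac{\gamma m}{8}+\frac{\gamma\theta}{16}.$$

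Thus every block has mass at most $(1+\gamma)\theta$, and every completed block has mass at least $(1-\gamma)\theta$. A stage has mass at most $(1+\gamma)\theta(T_j+1)\le(1+\gamma)^2E_j$. This proves (C1) and (C2).

**Condition (C3).** Consider a completed stage and write $T=T_j$. By (4), the variables $\hat g^t(q)$ and $\hat d^tf_k(q)$ have the same conditional mean, which is at most $d^t$. Both lie in $[0,1]$, and the stage has mass at most $2T\theta$. Applying Lemma 2 to each with $u=1/(4\sqrt T)$, their sums over blocks $1,\dots,T$ differ by at most

$$\theta\sqrt T+8\iota\sqrt T\le2\theta\sqrt T.$$

Block $k$ also adds the noise $\zeta(q)-f_k(q)\xi'$ to $Z_k(q)$. Truncating each Laplace variable at $\gamma\theta/16$ preserves its zero mean and changes nothing on the event above. The Azuma–Hoeffding inequality bounds the sum of these terms by $(\theta/8)\sqrt{2T\iota}$. Hence $|\sum_kZ_k(q)|\le\beta_j$. The same argument applies to the averages under $x_i^k$.

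Finally, Lemma 2 on a single block with $u=1/4$ gives

$$|Y_k(q)|\le\tfrac54(1+\gamma)\theta+4\iota+\gamma\theta/16\le2\theta.$$

This proves the last inequality in (C3).

**Sample size.** Here $E_1=\theta/\gamma$ and $\beta_j=3\sqrt{\theta\iota E_j}$. Proposition 1 bounds the normalized gap by

$$O\Big(\frac{H^3S\iota}{\varepsilon R}+H^2\sqrt{\frac{S\iota^3}{\varepsilon R}}\Big).$$

It suffices to take $R=\lceil CH^4S\iota^3/(\varepsilon\alpha_0^2)\rceil$, which gives the stated $K$. ∎

### D.2 Proof of Theorem 4

We start with a procedure for one-shot games that tolerates inexact payoffs.

**Lemma 6.** *Consider a one-shot game with utilities $u_i\in[0,1]$, and let $\tau\in(0,1)$. Suppose that for any profile $x$ we can obtain estimates $\hat u(i,a)\in[0,1]$ within $\tau$ of $u_i(a,x_{-i})$, for all $(i,a)$. After querying at most $T=\lceil3A_\Sigma\ln(2/\tau)\rceil$ profiles, we can find a mixture of them that is a $3\tau$-CCE.*

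*Proof.* Let $\mathcal C_0$ be the simplex over the pairs $(i,a)$. At iteration $k$, let $y_k$ be the centroid of $\mathcal C_{k-1}$, and query the profile $x_i^k\propto y_k(i,\cdot)$. Put

$$g_k(i,a)=\hat u_k(i,a)-\langle x_i^k,\hat u_k(i,\cdot)\rangle.$$

Then $\|g_k\|_\infty\le1$ and $\langle y_k,g_k\rangle=0$. Each $g_k(i,a)$ is within $2\tau$ of the true gain from the corresponding deviation.

If $g_k=0$, return $x^k$. Otherwise, let $\mathcal C_k=\{y\in\mathcal C_{k-1}:\langle y,g_k\rangle\ge0\}$. By Lemma 3, the volume of $\mathcal C_T$ relative to $\mathcal C_0$ is at most $(1-1/e)^T<(\tau/2)^{A_\Sigma-1}$.

Suppose that some $y\in\mathcal C_0$ had $\langle y,g_k\rangle\ge\tau$ for all $k$. Then $\mathcal C_T$ would contain $(1-\tau/2)y+(\tau/2)\mathcal C_0$, contradicting the volume bound. By the minimax theorem, some convex combination of the $g_k$ is therefore at most $\tau$ in every coordinate. The same combination of the profiles is a $3\tau$-CCE. ∎

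**Private queries.** Set $\tau=\alpha_0/(24HS)$. To estimate the mean of a $[0,1]$-valued statistic under a policy, use

$$B=O\big(\iota(\tau^{-2}+(\tau\varepsilon)^{-1})\big)$$

new users. Add Laplace noise of scale $1/(B\varepsilon)$ to their average, and clip the result to $[0,1]$. Each user enters one query, so any adaptive sequence of queries is $\varepsilon$-centrally private. By Hoeffding's inequality and the Laplace tail bound, all the queries below have error at most $\tau$ with probability at least $1-p$. We condition on this event.

**The algorithm.** Each node $z$ keeps a number $\hat m_z$, initially zero. When $\hat m_z>0$, it also keeps a policy $\nu_z$ that reaches $z$ with probability $m_z$, where $|\hat m_z-m_z|\le\tau$ and $\hat m_z\ge4\tau$. Repeat the following pass.

1. For $h=H,\dots,1$, define a Markov policy $\pi$ and values $\overline V$ at each node $z=(h,s)$.
   - If $\hat m_z=0$, play uniformly and set $\overline V_i(z)=c_h$.
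   - Otherwise, apply Lemma 6 to the utilities $m_z\,\mathbb E[r_{h,i}+\overline V_i(h+1,s_{h+1})\mid z,\text{joint action}]$. These are queried by following $\nu_z$ up to step $h$ and multiplying the outcome by $\mathbf 1\{s_h=s\}$. Let $\pi$ play the resulting mixture $\mu$, and set
   $$\overline V_i(z)=\min\Big\{c_h,\ \frac{\max_a\sum_k\mu_k\hat u_k(i,a)+2\tau}{\hat m_z}\Big\}.$$
2. For each $z$, query an estimate $\hat d_z$ of the probability $d_z$ that $\pi$ reaches $z$.
3. If $\hat d_z<\max\{2\hat m_z,4\tau\}$ for all $z$, return $\pi$. Otherwise, set $(\nu_z,\hat m_z)=(\pi,\hat d_z)$ at each node where this inequality fails.

**Correctness.** Consider the one-shot game at $z$ with continuation values $\overline V$. Let $v_i$ be agent $i$'s value under $\pi$ in this game, and $v_i^\dagger\le c_h$ its best deviation value.

Suppose that $\hat m_z>0$. Then $\max_a\sum_k\mu_k\hat u_k(i,a)$ is within $2\tau$ of $\hat m_zv_i^\dagger$. Hence

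$$v_i^\dagger\le\overline V_i(z)\le v_i^\dagger+4\tau/\hat m_z.$$

Lemma 6 gives $v_i^\dagger-v_i\le3\tau/m_z\le4\tau/\hat m_z$, so $\overline V_i(z)-v_i\le8\tau/\hat m_z$. If $\hat m_z=0$, then $v_i^\dagger\le\overline V_i(z)$ and $\overline V_i(z)-v_i\le1$.

Backward induction now gives $V_i^{\dagger,\pi}(z)\le\overline V_i(z)$ at every node. Telescoping along $\pi$,

$$V_i^{\dagger,\pi}-V_i^\pi\le\sum_{z:\hat m_z>0}\frac{8\tau d_z}{\hat m_z}+\sum_{z:\hat m_z=0}d_z.$$

At termination, $d_z\le3\hat m_z$ in the first sum and $d_z\le5\tau$ in the second. The gap is at most $24HS\tau=\alpha_0$.

**Sample size.** Every pass except the last either raises some $\hat m_z$ from zero to at least $4\tau$, or at least doubles it. Since $\hat m_z\le1$, there are $O(HS\iota)$ passes. Each makes $O(HSA_\Sigma^2\iota)$ queries. Multiplying by $B$ gives the stated upper bound.

**Lower bound.** We use the standard two-point argument. Take two actions. The first pays $1/2$, and the second pays a Bernoulli reward with mean $1/2\pm4\alpha$. An $\alpha$-CCE puts probability at least $3/4$ on the better action, so it identifies the sign. Each episode contributes $O(\alpha^2)$ to the divergence between the two games. Pinsker's inequality gives $K=\Omega(\alpha^{-2})$.

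Next, couple the users in the two games so that each pair differs with probability $8\alpha$. With probability at least $3/4$, at most $32\alpha K$ pairs differ. For two such sequences of users, group privacy shows that the two probabilities of reporting the wrong sign sum to at least $e^{-32\alpha\varepsilon K}$. Thus $2p\ge\frac34e^{-32\alpha\varepsilon K}$. For $p\le1/16$, this gives $K=\Omega((\alpha\varepsilon)^{-1})$. ∎
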